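# Advertising in a Stream with Arbitrary Monotone Ad-Count Externalities: A Truthful-in-Expectation Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ad in a feed is worth less when other ads precede it. Auctions for feeds usually assume that the network knows a formula for this loss, such as geometric decay. We remove that assumption. Each advertiser has one ad, belonging to one of a constant number of public kinds. Its value is an arbitrary private function of its position and of the number of earlier ads of each kind, required only to be non-increasing in those numbers. Assuming that the network can show unpaid house ads of each kind, we give, for every fixed $\epsilon>0$, a polynomial-time mechanism that is exactly truthful in expectation and obtains a $1-\epsilon$ fraction of the optimal welfare in expectation. If incentives are ignored, house ads are unnecessary. Finally, under the randomized Gap Exponential Time Hypothesis, the exponent of the running time cannot be $o(1/\epsilon)$, even with one kind of ad.

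**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; J.4 [Social and Behavioral Sciences]

**Keywords:** Feed Auctions; Externalities; Approximation Schemes

## 1. INTRODUCTION

A network that inserts ads into a feed has to account for two effects. The surrounding content determines how well an ad fits, and the ads already shown determine how much attention is left. Ieong, Mahdian and Vassilvitskii [14] captured both in the Stream Advertising problem. Advertiser $i$ has a reward $r_i$ and a set $S_i$ of suitable positions, and the user quits with probability $q$ after each item. At position $j\in S_i$, behind $z$ other ads, the ad is therefore worth $r_i(1-q)^{j+z}$.

They gave a polynomial-time approximation scheme (PTAS) for this problem, and a truthful 4-approximation when only $r_i$ is private. They asked whether an approximation scheme can be made truthful, and what happens when advertisers also control their targeting.

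Both are cases of a broader question: how much must a network know about its advertisers to run a nearly efficient feed auction? Attention need not decay geometrically. A video may tire the user more than a banner. One advertiser may mind clutter, while another minds only ads in its own product category. These sensitivities are part of an advertiser's valuation, and the network cannot expect to know them.

### 1.1 Our Contributions

We let the value of advertiser $i$ be any function $v_i(j,z_1,\dots,z_d)$ that is non-increasing in each $z_c$, the number of earlier ads of kind $c$. The whole function is private.

**Main result (Theorem 2).** *Suppose that each advertiser has one ad, that kinds are public, and that house ads of each kind are available. There is a truthful-in-expectation mechanism with expected welfare at least $(1-\epsilon)\mathrm{OPT}$. Its running time is polynomial in the input size, with exponent polynomial in $d/\epsilon$.*

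With house ads and truthfulness in expectation, this answers both incentive questions of [14], in a much larger domain. We know of no earlier polynomial-time constant-factor approximation for this domain, even with $d=1$ and no incentive constraints.

The proof has two main ideas. First, an approximate description of the ad counts along the stream needs logarithmically many breakpoints, so there are quasi-polynomially many descriptions. We show that a small random sample of advertisers can propose polynomially many, one of which is nearly optimal for everyone else (Section 5). Second, approximate counts do not give exact incentives, since one extra ad may destroy an advertiser's entire value. We delete ads using Pólya urns, in a way that lets us prescribe the exact distribution of the counts each advertiser sees (Section 6).

Section 7 shows that, under randomized Gap-ETH, the exponent of the running time must grow with $1/\epsilon$. Our exponent is large, and the mechanism is not meant for direct deployment.

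## 2. RELATED WORK

The closest work is [14], from which we take the division of a stream into tiers with a quota for each. Zhang, Sarpe and Gionis [22] give fast 2-approximations for geometric decay by processing the stream backwards, as our search also does. The Ad Types problem [7] allows a different position discount for each type of ad. Aggarwal, Wang and Zhao [2] study externalities determined by the distances between occupied slots. Arbitrary non-increasing profits also occur in generalized incremental knapsack [12], where items have sizes but are not matched to positions.

In cascade models [1, 17], each ad has a public probability of ending the session. For click probabilities that depend on both the ad and its context, Liu et al. [19] and Jiang, Gao and Cai [15] obtain truthful-in-expectation 2-approximations. Liu et al. omit ads at random to make click probabilities independent of order. Our urns have a similar purpose, but must control an entire distribution, because the effect of earlier ads is private.

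Our incentive argument is the standard one for maximizing over a range of lotteries [9, 18]. Learning parameters from bidders who are then excluded is also standard [10]. The general reduction of Dughmi and Roughgarden [11] needs a fully polynomial approximation scheme, which Section 7 conditionally rules out.

We also borrow geometric grouping [16] and the enumeration of logarithmically many coarse guesses [5]. Our rounding lemma combines the cutting of alternating paths [3, 6] with the method of Beck and Fiala [4].

## 3. PROBLEM FORMULATION

The stream has positions $1,\dots,J$, one after each content item. There are $n$ advertisers with one ad each, and ad $i$ has a public *kind* in $\{1,\dots,d\}$. A *placement* puts at most one ad in each position and uses each advertiser at most once. The *load* at position $j$ is the vector $z$ whose coordinate $z_c$ counts the ads of kind $c$ strictly before $j$.

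Advertiser $i$ receives $v_i(j,z)\ge 0$ if it is placed at position $j$ with load $z$, and zero if it is not placed. The only assumption on valuations is
$$v_i(j,z)\ge v_i(j,z')\qquad\text{whenever } z\le z' \text{ coordinatewise.}$$
Valuations are tables of rationals for $z\in\{0,\dots,J\}^d$, extended by zero elsewhere. The *welfare* of a placement is the sum of the advertisers' values, and $\mathrm{OPT}$ is its maximum.

A *house ad* is unpaid material supplied by the network, such as a promotion for its own services. It occupies a position, has a kind, contributes to the load and has value zero. Deleting house ads never lowers welfare, so they do not change $\mathrm{OPT}$.

Randomized algorithms may toss coins with rational biases.

## 4. WARM UP: SPECIAL CASES

Three special cases show the scope of the model and the obstacles to solving it.

### 4.1 General Attention Curves

Suppose the user views at least $k$ items with probability $f(k)$. Then $d=1$ and $v_i(j,z)=r_{ij}f(j+z)$. The model of [14] has geometric $f$ and $r_{ij}\in\{0,r_i\}$.

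It is remarked in [14] that their PTAS extends to any non-increasing discount in $z$. Their argument, however, gives up all ads whose discount is below a constant $\theta$, and this is not safe in general. Let ad $i$ be worth $1/(z+1)$ at position $i$ and nothing elsewhere. The optimum is about $\ln n$, while the ads with discount at least $\theta$ contribute at most $1+\ln(1/\theta)$. Keeping all $\Theta(\log n)$ tiers avoids the loss, but enumerating their boundaries takes quasi-polynomial time.

### 4.2 Ads of Different Kinds

Cascade models with $d$ continuation probabilities have $v_i(j,z)=r_{ij}\prod_c(1-q_c)^{z_c}$. A radio stream with $d$ ad lengths has values that decrease with the total ad time already heard. In such cases the kinds have separate quotas but compete for the same positions, so the flow formulation of [14] does not apply.

### 4.3 Private Clutter Limits

An advertiser may value a position only if at most $L_i$ ads precede it, where $L_i$ is private. Two loads in the same tier then look alike to a tiered algorithm, although the advertiser values only one of them. No public rescaling of values corrects this error.

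## 5. ALGORITHMS

We describe approximate loads by *layouts*, show how to round a fractional solution for a given layout, and then construct a small family that contains a good layout.

### 5.1 Layouts

Fix $\delta\le 1/(100d)$ with $1/\delta$ an integer. Let $H=\delta^{-15}$ and $N=\max\{n,J,H\}$. Define $Z_0=0$ and $Z_k=Z_{k-1}+m_k$, where
$$m_k=1\quad(k\le H),\qquad m_k=\lfloor\delta Z_{k-1}\rfloor\quad(k>H).$$
*Tier* $k$ consists of the integers in $(Z_{k-1},Z_k]$. Let $K$ be the least $k>H$ with $Z_k\ge N$. For $k>H$,
$$\delta Z_k/2\le m_k\le\delta Z_{k-1}. \tag{1}$$
Thus $K=H+O(\delta^{-1}\log N)$ and $Z_K\le 2N$.

Append $dZ_K$ virtual positions to the stream, for a total of $J'$. They have value zero to everyone and are never displayed.

A *layout* $\sigma$ gives, for each kind $c$, breakpoints
$$0=s^c_0<s^c_1<\dots<s^c_H\le s^c_{H+1}\le\dots\le s^c_K=J'.$$
Its *windows* are the intervals $W^c_k=(s^c_{k-1},s^c_k]$. The *nominal load* $\zeta(j)$ is defined by $\zeta_c(j)=Z_{k-1}$ for $j\in W^c_k$.

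Only some advertisers, called *bidders*, will be eligible for placement. The polytope $P(\sigma)$ has a variable $x_{ij}\ge0$ for each bidder and position. Each position also has nonnegative variables for a house ad of each kind and for being empty. The constraints are:

1. Each position has total weight one, and each bidder has total weight at most one.
2. For $k\le H$, kind $c$ has weight one at $s^c_k$ and zero elsewhere in $W^c_k$.
3. For $k>H$, the weight of kind $c$ in $W^c_k$ lies in $[(1-2\delta)m_k,\,m_k]$.

Define
$$\mathrm{LP}(\sigma)=\max_{x\in P(\sigma)}\sum_{i,j}x_{ij}\,v_i(j,\zeta(j)).$$

### 5.2 Rounding with Exact Marginals

**Lemma 1.** *There is a number $\gamma\ge1-\delta$, independent of $\sigma$ and $x$, such that from any $x\in P(\sigma)$ we can sample in polynomial time a placement, with house ads, that has two properties.*

*(a) Bidder $i$ occupies position $j$ with probability exactly $\gamma x_{ij}$.*

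*(b) The load $z$ at every position $j$ always satisfies $|z_c-\zeta_c(j)|\le3\delta\zeta_c(j)$ for all $c$.*

*Proof.* We use the following form of the Beck–Fiala theorem [4]. Vectors of $\ell_1$-norm at most $L$ can be given random signs, each of mean zero, so that their signed sum always has $\ell_\infty$-norm at most $2L$.

To see this, start with all coefficients zero. Call a row heavy if its $\ell_1$-mass on the coefficients still in $(-1,1)$ exceeds $L$. There are fewer heavy rows than such coefficients, so some nonzero direction in these coefficients preserves every heavy row. Move along it or against it until another coefficient reaches $\pm1$, with probabilities that make the expected move zero, and repeat. A row changes by at most $2L$ after it stops being heavy.

View the variables as edges of a bipartite graph with the positions on one side. House and empty variables are pendant edges. Let $R$ be the least integer with $2^R\ge(n+d+1)J'$. Bipartite dependent rounding [13] rounds every edge weight and every vertex total to its floor or ceiling while preserving expectations. Apply it to $2^Rx$ and divide by $2^R$. This preserves constraint 1 and changes each window total by at most one.

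Now perform rounds $r=R,\dots,1$, with $\ell_r=r(r+1)/\delta$. At the start of round $r$, all weights are multiples of $2^{-r}$. Call an edge odd if its weight is an odd multiple. Pair up the odd edges at each position, where their number is even. Pair them up at each bidder too, leaving at most one unpaired. The pairs link the odd edges into paths and even cycles.

To *detach* a bidder edge is to turn it into a pendant house edge of the same kind and weight, dissolving its pair at the bidder. Number the edges along each path or cycle, choose a uniform residue modulo $\ell_r$, and detach the bidder edges with that residue. Detach each bidder edge that is not odd with probability $1/\ell_r$. The odd edges now form pieces of at most $2\ell_r$ edges.

Along each piece, alternately add and subtract $2^{-r}$. Choose between the two ways of doing so by the signing procedure, applied to the pieces' effects on the window totals. Each window total changes by at most $4\ell_r2^{-r}$, and all weights become multiples of $2^{-r+1}$.

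Position totals are unchanged. At a bidder, an intact pair contributes no change. A dissolved pair releases at least $2^{-r}$ and gains at most $2^{-r}$. An unpaired edge existed only if the bidder's total was at most $1-2^{-r}$. So constraint 1 is preserved. Constraint 2 is preserved because zero weights stay zero and detaching keeps the kind.

The final weights are integral. Round $r$ multiplies the expected attached weight of each bidder edge by exactly $1-1/\ell_r$. This gives (a), with $\gamma=\prod_r(1-1/\ell_r)\ge1-\delta$.

For $k>H$, the total change in a window is at most
$$1+\sum_r4\ell_r2^{-r}\le33/\delta\le\delta m_k.$$
Hence, for $j\in W^c_k$, the load $z_c$ lies between $(1-3\delta)Z_{k-1}$ and $(1+\delta)Z_k\le(1+3\delta)Z_{k-1}$. For $k\le H$ it equals $Z_{k-1}$. This gives (b). $\square$

### 5.3 Finding a Breakpoint from a Sample

Call a tier $k$ with $H+1<k\le K$ *low* if $Z_k<H\ln N$, and *high* otherwise. Each advertiser independently receives exactly one role:

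- For each low tier $k$, it is a *scout* for that tier with probability $p_k=\delta/(k-H)^2$.
- It is a scout for all the high tiers together with probability $\delta$. We put $p_k=\delta$ for these tiers.
- Otherwise it is a bidder. This has probability at least $1-2\delta$.

For a low or high tier $k$, write
$$p=p_k,\quad \tau=\lfloor\delta^8Z_k\rfloor,\quad D=\delta^{-5}Z_k,\quad B=\Big\lceil\frac{4D}{p\tau}\Big\rceil,\quad g=\Big\lfloor\frac{p\tau}{8}\Big\rfloor.$$
By (1), $Z_{H+l}\ge He^{\delta l/3}\ge H\delta^3l^3/162$. Consequently,
$$p\tau\ge30(k-H)/\delta\ \text{ for low tiers},\qquad p\tau\ge\delta^{-5}\ln N\ \text{ for high tiers}. \tag{2}$$

Let $G$ be a bipartite graph between advertisers and positions $1,\dots,e$. The *scan* visits $e,e-1,\dots,1$. It *marks* a position if some adjacent scout for tier $k$ has been charged fewer than $B$ times, and it charges the first such scout. The scan *offers* the number $e$. It also offers $j-1$ whenever $j$ is the $l$-th marked position, $g$ divides $l$, and $l\le4DB+g$.

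The scan reads only the scouts' edges. It makes $O(\delta^{-26}p^{-2})$ offers, however long the stream is. The next lemma shows that, with high probability, some offer is no earlier than an unknown breakpoint $t$ and leaves room to move the ads that it cuts off.

**Lemma 2.** *Let $U$ be the advertiser side of $G$. Suppose its members have independent roles, each being a scout for tier $k$ with probability at least $p$ and a bidder with probability at least $1-2\delta$. Let $t<e$, and let $M$ be a matching in $G$ with positions in $(t,e]$.*

*There is a number $s^\circ\in[t,e]$, independent of these roles, such that the following holds with probability at least $1-2\exp(-p\tau/8)$. The scan makes an offer in $[t,s^\circ]$, and either*

*(A) $G$ has a matching of $2D$ edges between bidders and $(s^\circ,e]$; or*

*(B) for any $\tau$ edges of $M$ with positions at most $s^\circ$, their advertisers together have at least $D$ neighbors in $(s^\circ,e]$.*

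*Proof.* Call $s\in[t,e]$ good if (B) holds with $s$ in place of $s^\circ$, or if $G$ has a matching of $4D$ edges between $U$ and $(s,e]$. The number $t$ is good, since (B) is then vacuous. Let $s^\circ$ be the largest good number.

If (B) fails at $s^\circ$, fix a matching of $4D$ edges into $(s^\circ,e]$. By Hoeffding's inequality, at least half of its advertisers are bidders, except with probability $\exp(-D)\le\exp(-p\tau/8)$. This gives (A).

It remains to find an offer. If $s^\circ=e$ we are done. Otherwise $s'=s^\circ+1$ is not good, which has two consequences.

First, by König's theorem, the edges into $(s',e]$ have a vertex cover of size less than $4D$. Each vertex of the cover accounts for at most $B$ marks, so $(s',e]$ contains fewer than $4DB$ marks.

Second, there are $\tau$ advertisers that $M$ matches into $(t,s']$ and that together have fewer than $D$ neighbors in $(s',e]$. Fix such a set, independently of the roles. By a Chernoff bound, at least $p\tau/2$ of its members are scouts for tier $k$, except with probability $\exp(-p\tau/8)$.

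When the scan reaches $s'$, at most $D/B\le p\tau/4$ of these scouts have been charged $B$ times. For each of the others, either its position under $M$ gets marked, or it is charged for a mark in $(t,s']$. One mark accounts in this way for at most two scouts. Thus $(t,s']$ contains at least $p\tau/8\ge g$ marks. One of the first $g$ of them has index divisible by $g$, and it produces an offer in $[t,s^\circ]$. $\square$

### 5.4 A Polynomial Family of Layouts

Let $Y_h=(1+\delta)^h$. Say that $h\ge1$ is *rare* at tier $k>H$ if $Y_h\le\delta^3Z_k$, and *active* there if
$$\delta^3Z_k<Y_h<\delta^{-3}Z_k.$$
At most $\delta^{-2}$ indices are active at any tier. By (1), each index is active at no more than $\delta^{-2}$ tiers.

Let $V$ consist of $\infty$ and the scouts' positive values, rounded down to powers of $1+\delta$. Let $\Lambda=\lceil\delta^{-2}\ln N\rceil$. The family $\mathcal L$ consists of all layouts $\sigma$ with $P(\sigma)\neq\emptyset$ that some sequence of choices in Algorithm 1 produces.

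**Algorithm 1**

1. Choose a non-increasing sequence of at most $\Lambda$ thresholds $a'_1,a'_2,\dots$ from among at most $\Lambda$ consecutive elements of $V$.
2. Choose an order of the *steps* $(c,k)$, for $1\le c\le d$ and $2\le k\le K$, in which $k$ decreases for each kind. Set $e=J'$ and $\kappa=(K,\dots,K)$.
3. For each step $(c,k)$ in turn:
   - If $k\le H+1$, choose any position $s\le e$.
   - Otherwise this is a *scanning step*. For each active $h$ that has a threshold, run the scan for tier $k$ on the graph joining advertiser $i$ of kind $c$ to $j\le e$ when $v_i(j,(Z_{\kappa_1-1},\dots,Z_{\kappa_d-1}))\ge a'_h$. Choose $s$ among the offers and the numbers $e-l\tau$ with $0\le l\le\lceil D/\tau\rceil$.
   - Set $s^c_{k-1}=s$, $e=s$ and $\kappa_c=k-1$.

**Lemma 3.** *The family $\mathcal L$ depends only on public data, the roles and the scouts' valuations. It has size $N^{O(\delta^{-16})}$ and can be listed in that time, up to a polynomial factor in the input length.*

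*Proof.* The first claim follows from the construction. There are at most $|V|4^\Lambda$ threshold sequences, with $|V|\le N^{O(d)}$, and at most $d^{dK}$ orders. The steps that do not scan have at most $(J')^{dH}$ combinations of choices.

A scanning step has $\delta^{-O(1)}p_k^{-2}$ choices. There are $O(d\delta^{-1}\log N)$ such steps, and only $L=O(\delta^{-1}\log\log N)$ tiers are low. The scanning steps therefore contribute a factor of
$$\delta^{-O(d\delta^{-1}\log N)}\,((L+1)!)^{4d}\le N^{O(\delta^{-3})}.$$
Multiplying these bounds and using $d\le1/\delta$ proves the lemma. $\square$

The main result of this section is that this family suffices. A maximum over the empty family is taken to be zero.

**Theorem 1.** *For every instance of the model in Section 3, over the random roles,*
$$\mathbb E\Big[\max_{\sigma\in\mathcal L}\mathrm{LP}(\sigma)\Big]\ge(1-12\delta)\,\mathrm{OPT}.$$

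*Proof.* We turn an optimal placement into an integral point of $P(\sigma)$ for some $\sigma\in\mathcal L$. Breakpoints will only move later, which lowers the nominal loads. The ads they cut off are mostly moved later as well, except for a few valuable ones that stay in place.

**The reference placement.** Assume $\mathrm{OPT}>0$. Take an optimal placement without house ads, and add house ads at virtual positions until each kind has $Z_K$ ads. Call all these ads *units*. The *rank* of a unit is its original order among the units of its kind. Let $t^c_k$ be the position of the unit of kind $c$ and rank $Z_k$, with $t^c_0=0$. To *demote* a unit is to turn it into a house ad.

Number the paid units so that their values are $b_1\ge b_2\ge\cdots$, and extend this sequence by zeros. Ranks and numbers never change. *Group* $h$ consists of the units numbered in $[Y_{h-1},Y_h)$. Let $a_h=0$ if $b_{\lfloor Y_h\rfloor}<\delta b_1/N$. Otherwise let $a_h$ be $b_{\lfloor Y_h\rfloor}$ rounded down to a power of $1+\delta$. A paid unit of group $h$ has *credit* $a_h$, which is at most its value.

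For unit $u$ in group $h$ we have $\lfloor Y_h\rfloor\le u+\lfloor\delta u\rfloor$. The $l$-th positive integer missed by the increasing map $u\mapsto u+\lfloor\delta u\rfloor$ is at least $l/\delta$, and $\sum_l b_{l/\delta}\le\delta\,\mathrm{OPT}$. The cutoff and the rounding each lose at most $\delta\,\mathrm{OPT}$ more. So the total credit is at least $(1-3\delta)\mathrm{OPT}$. Also,
$$\sum_h\tfrac{\delta}{2}Y_ha_h\le\int_1^\infty b_{\lfloor x\rfloor}\,dx=\mathrm{OPT}. \tag{3}$$
By (3), losing at most $\delta^2Y_h$ units from every group $h$ costs at most $2\delta\,\mathrm{OPT}$.

Prepare the placement as follows.

- Demote the units with zero credit and the units of scouts. The expected cost is at most $2\delta\,\mathrm{OPT}$.
- Demote every unit of group $h$ with rank at most $\delta^3Y_h$. There are at most $d\delta^3Y_h\le\delta^2Y_h$ of these, so the cost is at most $2\delta\,\mathrm{OPT}$.
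- For each kind and each $k>H$, delete the $\lfloor\delta m_k\rfloor$ units of least original value with rank in tier $k$. The cost is at most $\delta\,\mathrm{OPT}$.

Every remaining paid unit with rank in tier $k>H$ now belongs to a group that is rare or active at $k$.

**Choosing the layout.** For each $a_h>0$, let $a'_h$ be the least element of $V$ that is at least $a_h$. The two thresholds define the same edges at scouts. The positive $a_h$ are powers of $1+\delta$ in $[\delta b_1/(2N),b_1]$, and there are at most $\Lambda$ of them. So Algorithm 1 can choose this sequence.

Order the steps by decreasing $t^c_{k-1}$. At step $(c,k)$, write $t=t^c_{k-1}$. We always choose $s\in[t,e]$, which ensures that $e>t$ holds again at the next step. If $k\le H+1$, choose $s=t$.

At a scanning step, let $U$ be the set of advertisers of kind $c$. If $k$ is low, remove from $U$ the scouts for tiers above $k$. For each active $h$ with $a_h>0$, let $G$ be the graph of Algorithm 1 on $U$, with threshold $a_h$. Let $M$ consist of the original advertiser–position pairs of group $h$ that lie in $U\times(t,e]$. The order of the steps gives $t\ge t^{c'}_{\kappa_{c'}-1}$ for every kind $c'$. Hence the original loads of these pairs are at least $(Z_{\kappa_1-1},\dots,Z_{\kappa_d-1})$, and $M\subseteq G$.

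Apply Lemma 2, and let $s_h$ be the largest offer in $[t,s^\circ]$, or $t$ if there is none. Let $s_{\rm house}$ be the least number $e-l\tau\ge t$ with $0\le l\le\lceil D/\tau\rceil$. Choose $s$ to be the minimum of $s_{\rm house}$ and all the $s_h$.

We bound the probability that some application of Lemma 2 fails. For a low tier, condition on the roles of the advertisers of other kinds and on the scouts for each tier above $k$. This determines $e$, $U$, $G$ and $M$, and the roles in $U$ satisfy the hypothesis of the lemma. By (2), the low tiers contribute at most
$$2d\delta^{-2}\sum_{l\ge2}\exp(-3l/\delta)\le\delta/2.$$
For a high tier, $e$ may depend on the scouts being used, so we take a union bound over $e$ as well. There are at most $N^3$ triples of a step, a group and a value of $e$. By (2), these also contribute at most $\delta/2$.

Assume from now on that no application fails. Then every choice above is available to Algorithm 1. Call the resulting layout $\sigma$.

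**Moving the units.** Go through the scanning steps in order. At step $(c,k)$, we remove from $(t,s]$ all units of kind $c$ except the paid units of groups rare at $k$. Most of them move into $(s,e]$. Units moved at earlier steps lie beyond $e$, so no unit moves twice.

Call a unit *protected* at this step if its rank or its number is at most $\delta^{-4}Z_k$. There are at most $(d+1)\delta^{-4}Z_k<D$ protected units. A unit of kind $c$ in $(t,e]$ either has rank in tier $k$, or was left behind at step $(c,k+1)$ because its group was rare there. In both cases it is protected. If it is paid, its group is rare or active at $k$.

Consider an active group $h$. While at least $\tau$ of its paid units of kind $c$ remain in $(t,s]$, move one as follows. Recall that $s\le s^\circ$.

- If (A) holds, one of its $2D$ edges has neither its bidder nor its position held by a protected unit. Give that bidder and that position to one of the remaining units.
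- Otherwise (B) holds. The remaining units are still on their edges of $M$, so they have at least $D$ neighbors in $(s,e]$. One neighbor is not held by a protected unit. Move an adjacent remaining unit there.

If another unit held the new position, delete it. If another unit held the new bidder, demote it. Call these units *victims*. They are all unprotected. When fewer than $\tau$ units of the group remain, delete them.

House units of kind $c$ are handled similarly. By the choice of $s_{\rm house}$, either $e-s\ge D$ or $s-t<\tau$. In the first case, move them all from $(t,s]$ to positions of $(s,e]$ not held by protected units, deleting any victims. In the second case, delete them.

**Feasibility.** Constraint 1 holds throughout. Units of rank at most $H$ are never moved or deleted, and other units only move later. So constraint 2 holds.

Let $k>H$. A unit of kind $c$ that ends in $W^c_k$ has rank in tier $k$ or belongs to a group rare at $k+1$. The second class is empty if $k=K$, and otherwise has at most $\delta^3Z_{k+1}\le\delta m_k$ members. The preparation made room for them, so the window has at most $m_k$ units of kind $c$.

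Conversely, a unit of kind $c$ with rank in tier $k$ ends in $W^c_k$ unless it is one of the following:

- at most $\delta m_k$ units deleted in the preparation;
- at most $\delta^3Z_k$ units of rare groups;
- at most $(\delta^{-2}+1)\tau$ units deleted as leftovers at step $(c,k)$;
- at most $d\delta^4Z_k$ deleted victims.

For the last bound, such a unit is unprotected only at steps $(c',k')$ with $Z_{k'}<\delta^4Z_k$, and each of these makes at most $m_{k'}$ moves. By (1), the four bounds sum to at most $2\delta m_k$. Thus constraint 3 holds, and $\sigma\in\mathcal L$.

**Value.** Since $s^c_k\ge t^c_k$ for all $c$ and $k$, the nominal load at each position is at most its load in the reference placement. An unmoved paid unit therefore contributes at least its credit to the objective of $\mathrm{LP}(\sigma)$. So does a moved one, because it uses an edge of $G$ and the nominal load on $(s,e]$ is the vector that defines $G$.

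The leftovers deleted from group $h$ number at most $d\cdot\delta^{-2}\cdot\delta^8\cdot\delta^{-3}Y_h\le\delta^2Y_h$. By (3), they cost at most $2\delta\,\mathrm{OPT}$ in total. Step $(c,k)$ has at most $2m_k$ victims, each with credit at most $b_{Z_k/\delta^4}$. So all victims together cost at most
$$2d\sum_km_k\,b_{Z_k/\delta^4}\le2d\sum_{r\ge1}b_{r/\delta^4}\le2d\delta^4\,\mathrm{OPT}\le\delta\,\mathrm{OPT}.$$

As fractions of $\mathrm{OPT}$, we have lost $3\delta$ in defining credits, an expected $5\delta$ in the preparation, $3\delta$ in the moves and $\delta$ through failure. These sum to $12\delta$. $\square$

## 6. MECHANISM DESIGN

The scouts determine $\mathcal L$, so bidders cannot manipulate it. What remains is the difference between nominal and actual loads.

### 6.1 Problem Definition

Each advertiser reports a valuation from the domain of Section 3. The mechanism chooses a random placement and payments. An advertiser's utility is its expected value minus its expected payment.

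The mechanism is *truthful in expectation* if a true report maximizes this utility, whatever the others report. It is *individually rational* if a truthful advertiser never pays more than its value for the realized placement.

### 6.2 Prescribing the Distribution of Loads

**Lemma 4.** *Let $\beta\ge1$ be an integer. For each kind $c$ and nominal load $\zeta$, there is a function $\mu_{c,\zeta}\ge0$, independent of the valuations and supported on loads $y\le\zeta$, with*
$$\sum_y\mu_{c,\zeta}(y)\ge\frac{\beta}{\beta+1}(1-6\delta)^{d\beta+1}$$
*and the following property. From any $x\in P(\sigma)$ we can sample in polynomial time a placement, with house ads, that shows bidder $i$ of kind $c$ at position $j$ with load $y$ with probability exactly $\gamma x_{ij}\,\mu_{c,\zeta(j)}(y)$.*

*Proof.* Sample a placement by Lemma 1. Give each kind its own urn, containing $\beta$ white balls and one black ball. Go through the ads in stream order, including the house ads. For each, draw a ball from the urn of its kind and return it with another of the same color. Keep the ad if the ball is white, and delete it otherwise.

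For integers $0\le y\le z$, the probability that $y$ of the first $z$ draws from an urn are white is
$$\binom zy\frac{\beta(\beta+1)\cdots(\beta+y-1)\,(z-y)!}{(\beta+1)\cdots(\beta+z)}=\binom{y+\beta-1}{\beta-1}\Big/\binom{z+\beta}{\beta}.$$
Given this event, the next draw is white with probability $(\beta+y)/(\beta+1+z)$.

Now consider an ad of kind $c$ whose load vector before the deletions is $z$. Put $\beta_c=\beta+1$, and $\beta_{c'}=\beta$ for $c'\ne c$. The probability that the ad is kept and has new load $y\le z$ is
$$\pi_z(y)=\frac{\beta}{\beta+1}\prod_{c'}\binom{y_{c'}+\beta_{c'}-1}{\beta_{c'}-1}\Big/\binom{z_{c'}+\beta_{c'}}{\beta_{c'}}.$$
The point of using urns is that $z$ appears only in the denominators.

By Lemma 1(b), $z^-\le z\le z^+$, where $z^-=\lceil(1-3\delta)\zeta\rceil$ and $z^+=\lfloor(1+3\delta)\zeta\rfloor$ coordinatewise. Define
$$\mu_{c,\zeta}(y)=\begin{cases}\pi_{z^+}(y)&\text{if }y\le z^-,\\0&\text{otherwise.}\end{cases}$$
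Then $\mu_{c,\zeta}\le\pi_z$ for every possible $z$.

Show each surviving bidder's ad with probability $\mu_{c,\zeta}(y)/\pi_z(y)$, and otherwise replace it with a house ad of the same kind. Replacements change no loads. So, conditional on any outcome of Lemma 1 that puts $i$ at $j$, the ad is shown with load $y$ with probability exactly $\mu_{c,\zeta(j)}(y)$. Lemma 1(a) gives the claimed probability.

Finally, summing the numerators gives
$$\sum_y\mu_{c,\zeta}(y)=\frac{\beta}{\beta+1}\prod_{c'}\prod_{l=1}^{\beta_{c'}}\frac{z^-_{c'}+l}{z^+_{c'}+l}.$$
The double product has $d\beta+1$ factors, each at least $(1-3\delta)/(1+3\delta)\ge1-6\delta$. $\square$

### 6.3 A Truthful Approximation Scheme

**Theorem 2.** *Consider the model of Section 3, with one ad per advertiser, $d$ public kinds and house ads of each kind. For every $\epsilon\in(0,1)$, there is a truthful-in-expectation, individually rational mechanism with nonnegative payments and expected welfare at least $(1-\epsilon)\mathrm{OPT}$. On inputs of length $I$, it runs in time $I^{\mathrm{poly}(d/\epsilon)}$.*

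*Proof.* Set $\beta=\lceil2/\epsilon\rceil$ and $\delta=1/(100d\beta^2)$. Draw the roles and compute $\mathcal L$. Scouts are not shown and pay nothing.

The range of the mechanism consists of the empty placement and the lotteries of Lemma 4, for all $\sigma\in\mathcal L$ and $x\in P(\sigma)$. Under such a lottery, bidder $i$ of kind $c$ has expected value exactly
$$F_i(\sigma,x)=\gamma\sum_jx_{ij}\sum_y\mu_{c,\zeta(j)}(y)\,v_i(j,y). \tag{4}$$
Write $\hat F_i$ for the same expression with the reported valuation. The mechanism runs a lottery $o$ in the range that maximizes $\sum_i\hat F_i$. It charges bidder $i$ the expected amount
$$\rho_i=\max_{o'}\sum_{i'\ne i}\hat F_{i'}(o')-\sum_{i'\ne i}\hat F_{i'}(o).$$
Expression (4) is linear in $x$, so each maximum can be computed exactly with one linear program per layout. Lemma 3 gives the running time.

Fix the roles. A scout has utility zero under every report. A bidder cannot affect the range, and its utility equals
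$$F_i(o)+\sum_{i'\ne i}\hat F_{i'}(o)$$
minus a term independent of its report. A true report makes the mechanism maximize exactly this expression. So the mechanism is truthful in expectation.

Since values are nonnegative and $o$ is optimal, $0\le\rho_i\le\hat F_i(o)$. As in [18], charge the fraction $\rho_i/\hat F_i(o)$ of the reported value of the realized placement, or zero if $\hat F_i(o)=0$. This has the required expectation and is individually rational.

For welfare, recall that $\mu_{c,\zeta}$ is supported on loads $y\le\zeta$, where $v_i(j,y)\ge v_i(j,\zeta)$. By (4), Lemma 4 and Theorem 1, the expected welfare is at least $\mathrm{OPT}$ times
$$(1-\delta)\frac{\beta}{\beta+1}(1-6\delta)^{d\beta+1}(1-12\delta)\ge1-\frac1\beta-25d\beta\delta\ge1-\epsilon.\qquad\square$$

Deleting the house ads from the output cannot lower welfare, although it may destroy truthfulness.

**Corollary 1.** *For fixed $d$ and $\epsilon$, a randomized polynomial-time algorithm finds a placement without house ads whose expected welfare is at least $(1-\epsilon)\mathrm{OPT}$.*

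## 7. A LOWER BOUND

We now show that $\epsilon$ cannot be removed from the exponent of the running time.

Randomized Gap-ETH [8, 20] says that, for some constant gap, randomized algorithms need exponential time to distinguish satisfiable 3-CNF formulas with linearly many clauses from those in which a constant fraction of the clauses must fail. The linear-size reductions of [21] then give constants $\Delta,\alpha,\eta>0$ with the following property. No randomized $O(2^{\alpha T})$-time algorithm finds, with probability $2/3$, a vertex cover within $\eta T$ of the minimum in every $T$-vertex graph of maximum degree $\Delta$.

**Theorem 3.** *Under randomized Gap-ETH, no algorithm obtains expected welfare $(1-\epsilon)\mathrm{OPT}$ for every $\epsilon>0$ in time $f(\epsilon)I^{o(1/\epsilon)}$, for any function $f$. This holds even for $d=1$ and without incentive constraints.*

*Proof.* Take such a graph, with vertices $1,\dots,T$ and edge set $E\neq\emptyset$, and fix a positive integer $A$. Let
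$$n_t=2T|E|\,2^{\lfloor t/A\rfloor},\qquad L_t=\sum_{t'<t}n_{t'}.$$
Note that $\sum_{t'\ge t}1/n_{t'}\le2A/n_t$.

The stream has one section per vertex. Section $t$ consists of $n_t$ early positions, $\Delta$ middle positions and $n_t$ late positions. It has $n_t$ *vertex ads*. Regardless of load, each is worth $(2A+1)/n_t$ in an early position of the section and $2A/n_t$ in a late one. Each edge has one *edge ad*, worth 1 in a middle position of either endpoint $t$ if the load is at most $L_t+|E|$. All other values are zero. Put $W=(2A+1)T+|E|$.

Given a vertex cover $C$, place the vertex ads late in the sections of $C$ and early in the others. Place each edge ad at an endpoint in $C$. The welfare is $W-|C|$.

Conversely, consider a placement of welfare $W-\lambda$. In section $t$, let $e_t$ vertex ads earn the early value and let $o_t$ earn nothing. Let $u$ edge ads earn nothing. Then
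$$\lambda=2A\sum_t\frac{o_t}{n_t}+\sum_t\Big(1-\frac{e_t}{n_t}\Big)+u.$$
Let $C$ be the set of sections in which some edge ad earns its value. For $t\in C$, the load limit gives $e_t\le|E|+\sum_{t'<t}o_{t'}$. Hence
$$\sum_{t\in C}\frac{e_t}{n_t}\le\frac12+2A\sum_t\frac{o_t}{n_t},$$
and so $\lambda\ge|C|+u-1/2$. Adding one endpoint of each of the $u$ edges to $C$ gives a vertex cover of size at most $\lambda+1/2$.

Take $\epsilon=\eta/(4(2A+1+\Delta))$, so that $\epsilon\,\mathrm{OPT}\le\eta T/4$. By Markov's inequality, the assumed algorithm comes within $3\eta T/4$ of $\mathrm{OPT}$ with probability at least $2/3$. For large $T$, this yields a cover within $\eta T$ of the minimum.

The instance has length $2^{O(T/A)}\mathrm{poly}(T)$, and $1/\epsilon=O(A)$. For a sufficiently large constant $A$, the running time is therefore $O(2^{\alpha T})$, a contradiction. $\square$

## 8. CONCLUSION

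A nearly efficient feed auction does not need a public formula for attention. It is enough that each advertiser has one ad, that the externality acts monotonically through the counts of a constant number of public kinds, and that the network has house ads. Under these conditions, rewards, targeting and sensitivity to earlier ads can all be elicited truthfully in expectation, in polynomial time, with any fixed loss of welfare.

Several questions remain. On the algorithmic side, our exponent is a large polynomial in $1/\epsilon$, while the lower bound is linear. Our model also leaves out externalities that depend on how recently the earlier ads appeared.

On the side of incentives, the mechanism of [14] is deterministic and uses no house ads, whereas ours needs both risk-neutral advertisers and house ads. We do not know whether either requirement can be removed when targeting is private.
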